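\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\nnc}{\textsc{NNN-c}}
\newcommand{\nnd}{\textsc{NNN-d}}
\newcommand{\ttl}[1]{\textbf{\textit{(#1).}}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}
\newcommand{\QED}{\hfill$\square$}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{rem}{Remark}

\title{Convergence of Newton-like Neural Network Dynamics\\ via Countability and a Quadratic Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

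\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main result of Anderson and Mart\'inez on binary resource allocation: their centralized and distributed Newton-like neural networks converge to a saddle point with probability zero, and every trajectory of the distributed network converges. The proof has two ingredients. A residue calculation shows that there are only countably many degenerate critical points, over all temperatures together. A monotone quadratic form shows that the local stable set of a saddle meets each line of a fixed direction at most once. No invariant manifold theorem or \L{}ojasiewicz inequality is needed. A random initial state is understood to have a density; for the distributed network this covers almost every prescribed value of the auxiliary variable, but not each one. Finally, we show that the remaining claim of the original theorems, that every centralized trajectory converges, is false, and that it becomes true when one factor is deleted from the dynamics.
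\end{abstract}

\section{Introduction}

Dispatching a population of on/off devices leads to a binary quadratic program. Hopfield networks~\cite{HT} approach such programs by relaxing the decisions to the unit cube, adding an entropy term, and descending the resulting energy. Anderson and Mart\'inez~\cite{AM} combined this idea with the truncated Newton weighting of~\cite{PMR} to obtain a centralized flow, \nnc{}, and a distributed flow, \nnd{}. Theorems~4 and~10 of~\cite{AM} (arXiv numbering) assert, for the two flows respectively, that every trajectory converges to a critical point, and that saddles and maxima are avoided almost surely when the initial condition and two scalar parameters $T,\tau$ are random.

Several general methods bear on these assertions. Cohen and Grossberg~\cite{CG} use LaSalle's principle for networks with totally disconnected equilibria, and Forti and Tesi~\cite{FT} treat nonisolated equilibria of analytic networks by proving that trajectories have finite length. Vidyasagar~\cite{V} obtains convergence to local minima after adding a generic bias vector. Saddles with a negative Hessian eigenvalue are usually excluded by a center-stable manifold theorem, see~\cite{Lee,MB}. The difficulty in~\cite{AM} is that \emph{all} saddles must be excluded, including degenerate ones, while only the single number $T/\tau$ perturbs the energy.

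The only proof we know of is the original one. It uses finiteness of the equilibria, zero sets of analytic functions, and the Stable Manifold Theorem, with separate arguments for the truncation and for imaginary eigenvalues. It also has three gaps. The equilibria are counted one coordinate at a time, which does not bound the number of solutions of a system. Nondegeneracy for generic $T,\tau$ is argued at a fixed point, although the critical points move with $T,\tau$. Lastly, the descent inequality for \nnc{} treats a product of two noncommuting positive definite matrices as positive definite.

We make three contributions. First, we replace the finiteness and genericity arguments by one counting lemma, and the stable manifold argument by a few lines of calculus. This proves saddle avoidance for \nnc{}, with only countably many exceptional values of $T/\tau$. Second, the same lemmas give all three assertions of the theorem on \nnd{}. That theorem does not say how the auxiliary variable is initialized, and Remark~\ref{rem:y} states exactly what we prove about it. Third, we disprove the convergence assertion for \nnc{} and repair the flow. The counterexample is the longest argument in the paper, and none of the positive results depends on it.

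\section{Preliminaries}

This section fixes notation and lists the background facts that we use. For $t\in(0,1)$ and $x\in(0,1)^n$, let
\[
s(t)=t\log t+(1-t)\log(1-t),\quad \ell(t)=s'(t)=\log\frac{t}{1-t},\quad
\Lambda(x)=\diag\big(x_i(1-x_i)\big).
\]
We apply $\ell$ to vectors elementwise, so its Jacobian is $\Lambda^{-1}$. Finite sets count as countable, and \emph{null} means of Lebesgue measure zero. A critical point is \emph{degenerate} if its Hessian is singular. The set of initial conditions whose trajectories converge to $\hat w$ is $\W^s(\hat w)$.

\begin{defn}\ttl{PT-inverse~\cite{PMR}}
Fix $m>0$ and put $|\lambda|_m=\max\{|\lambda|,m\}$. For a symmetric matrix $A$, let $|A|_m$ be the result of applying this function to its eigenvalues. The PT-inverse of $A$ is $|A|_m^{-1}$.
\end{defn}

If $Au=\lambda u$ and $Bv=\mu v$, then $u^\top(A-B)v=(\lambda-\mu)u^\top v$ and $u^\top(|A|_m-|B|_m)v=(|\lambda|_m-|\mu|_m)u^\top v$. Summing squares over orthonormal eigenbases of the symmetric matrices $A,B$ gives
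\begin{equation}\label{eq:lip}
\big\||A|_m-|B|_m\big\|_F\le\|A-B\|_F .
\end{equation}
In particular, all vector fields below are locally Lipschitz.

Besides calculus and Fubini's theorem, we use two textbook facts. The first is LaSalle's principle~\cite{Kh}: if a trajectory stays in a compact subset of the domain and a $C^1$ function $F$ satisfies $\dot F\le0$, then the limit set of the trajectory is nonempty, connected, and contained in $\{\dot F=0\}$. The second is that a derivation of a field of characteristic zero extends uniquely to each finite extension~\cite[Ch.~VIII]{Lang}.

\section{Problem Statement and Key Lemmas}

Here we recall the setting of~\cite{AM} and state the tools common to both flows. Agent $i$ has the cost $f_i(x_i)=\frac{a_i}{2}(x_i-b_i)^2-\frac{a_ib_i^2}{2}+d_i$ and the output $p_ix_i$, and the total output should match a reference $P_r$. These data are arbitrary real numbers. For $\gamma,T,\tau>0$ and $\theta=T/\tau$, the energy is
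\[
E(x)=\sum_i f_i(x_i)+\frac\gamma2(p^\top x-P_r)^2+\theta\sum_i s(x_i),\qquad x\in(0,1)^n .
\]
With $A=\diag(a)+\gamma pp^\top$ and $v=(a_ib_i)_i+\gamma P_rp$, its gradient and Hessian are
\begin{equation}\label{eq:grad}
\nabla E(x)=Ax-v+\theta\ell(x),\qquad H(x)=A+\theta\Lambda(x)^{-1}.
\end{equation}

\begin{assump}\ttl{Random Parameters and Initial State}\label{ass:rand}
The pair $(T,\tau)$ and the initial state are independent, and each has a density.
\end{assump}

Assumptions~2 and~3 of~\cite{AM} ask for distributions that are nonzero on sets of nonzero volume. Taken literally, this would allow an atom at a saddle. We read it as absolute continuity, which is the property of the uniform distributions recommended there.

\begin{lem}\ttl{Countable Degeneracy}\label{lem:count}
There are only countably many pairs $(x,\theta)\in(0,1)^n\times(0,\infty)$ such that $x$ is a degenerate critical point of $E$. Consequently, $E$ has countably many critical points for every $\theta$, and all of them are nondegenerate for $\theta$ outside a countable set.
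\end{lem}

All proofs are in the Appendix. The idea here is that, at a degenerate critical point, the logarithms $\ell(x_i)$ depend algebraically on $x$, and a residue prevents this from happening along a continuum. The lemma can also be deduced from Ax's theorem~\cite{Ax}, which suggested it, but we prove it directly. Counting points as nonsingular solutions of countably many systems is a device from the theory of exponential fields, see~\cite{Ki}, and taking traces and residues is classical in differential algebra.

Next, consider a system on an open subset of a Euclidean space,
\begin{equation}\label{eq:gen}
\dot w=-M(w)\nabla F(w),
\end{equation}
where $F$ is $C^2$ and the matrix $M$ is locally Lipschitz but not necessarily symmetric.

\begin{lem}\ttl{Null Stable Sets}\label{lem:null}
Let $\hat w$ be a critical point of $F$, and let $J=M(\hat w)\nabla^2F(\hat w)$. If some symmetric matrix $S$ with a negative eigenvalue satisfies $SJ+J^\top S\succ0$, then $\W^s(\hat w)$ is null.
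\end{lem}

The hypothesis is a cone condition of the kind used in geometric proofs of the Stable Manifold Theorem, see~\cite{Z}. Since we only need a null set, no manifold has to be constructed. For symmetric $M$ we obtain the following form of the argument in~\cite{CG}.

\begin{lem}\ttl{Descent Flows}\label{lem:desc}
Suppose that $M$ is symmetric positive definite, that $F$ has countably many critical points, and that each forward trajectory of~\eqref{eq:gen} stays in a compact subset of the domain. Then each trajectory converges to a critical point. If all critical points are nondegenerate, the limit is a strict local minimizer for almost every initial condition.
\end{lem}

\section{Centralized Newton-like Neural Network}

In this section we study the \nnc{} dynamics
\begin{equation}\label{eq:c}
\dot x=-\tfrac1T\,|H(x)|_m^{-1}\Lambda(x)\nabla E(x).
\end{equation}
The following theorem contains the probabilistic assertion of~\cite[Theorem~4]{AM}. Its proof does not require $E$ to decrease.

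\begin{thm}\ttl{Saddle Avoidance of NNN-c}\label{thm:c}
For all $T,\tau>0$, each forward trajectory of~\eqref{eq:c} stays in a compact subset of $(0,1)^n$. For $T/\tau$ outside a countable set, the initial conditions whose trajectories converge to a point other than a strict local minimizer of $E$ form a null set. In particular, under Assumption~\ref{ass:rand}, convergence to a saddle point or local maximum has probability zero.
\end{thm}

The other assertion of~\cite[Theorem~4]{AM} is that every trajectory converges. This fails, even under the design rule for $a$ prescribed there.

\begin{prop}\ttl{Nonconvergence of NNN-c}\label{prop:cex}
There exist problem data, a value of $m$, and a nonempty open set of $(T,\tau)$ such that $a_i<-\gamma\|p\|^2-4T/\tau$ for all $i$ and some trajectory of~\eqref{eq:c} has no limit.
\end{prop}

The example is a relaxation oscillation in the sense of~\cite{MR}: one fast agent switches on and off forever, driven by two large groups of slow agents. The trajectories we construct lie in a proper subspace, so they do not decide whether \emph{almost every} trajectory of~\eqref{eq:c} converges. The oscillation is possible because $|H|_m^{-1}\Lambda$ is not symmetric, and deleting the factor $\Lambda/T$ restores both assertions.

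\begin{cor}\ttl{Convergence of the Corrected Flow}\label{cor:fix}
Every trajectory of $\dot x=-|H(x)|_m^{-1}\nabla E(x)$ converges to a critical point of $E$ in $(0,1)^n$. Under Assumption~\ref{ass:rand}, the limit is a strict local minimizer with probability one.
\end{cor}

\section{Distributed Newton-like Neural Network}

We now turn to the distributed flow. Its Newton weight is diagonal, so it needs no correction.

\begin{assump}\ttl{Connected Graph}\label{ass:graph}
The agents communicate over a connected undirected graph with Laplacian $L$.
\end{assump}

For an auxiliary variable $y\in\real^n$, put
\[
\sigma=\diag(p)x+Ly-\frac{P_r}{n}\ones,\qquad
\widetilde E(x,y)=\sum_i f_i(x_i)+\frac\gamma2\|\sigma\|^2+\theta\sum_i s(x_i).
\]
With $\widetilde H(x)=\diag(a_i+\gamma p_i^2)+\theta\Lambda(x)^{-1}$ and a gain $\alpha>0$, the \nnd{} dynamics are
\begin{equation}\label{eq:d}
\dot x=-\tfrac1T\,|\widetilde H(x)|_m^{-1}\Lambda(x)\nabla_x\widetilde E,\qquad
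\dot y=-\alpha\nabla_y\widetilde E=-\alpha\gamma L\sigma .
\end{equation}

\begin{thm}\ttl{Convergence of NNN-d}\label{thm:d}
Let Assumption~\ref{ass:graph} hold.
\begin{enumerate}
\item[(i)] For all $T,\tau>0$ and every initial state in $(0,1)^n\times\real^n$, the trajectory of~\eqref{eq:d} converges to a critical point of $\widetilde E$ in $(0,1)^n\times\real^n$.
\item[(ii)] For $T/\tau$ outside a countable set, almost every trajectory converges to a local minimizer, which is strict up to translation of $y$ along $\ones$. In particular, under Assumption~\ref{ass:rand}, convergence to a saddle point or local maximum has probability zero.
\item[(iii)] Every critical point $(x^\star,y^\star)$ satisfies $\widetilde E(x^\star,y)\ge\widetilde E(x^\star,y^\star)$ for all $y\in\real^n$.
\end{enumerate}
\end{thm}

\begin{rem}\ttl{Initialization of the Auxiliary Variable}\label{rem:y}
Theorem~10 of~\cite{AM} takes $x(0)$ to be random and leaves the choice of $y(0)$ unspecified. Some convention is needed. For example, take $n=2$, $p=\ones$, $b=\ones/2$, $\gamma=P_r=m=1$, and $a_1=a_2\in(-1-4\theta,-4\theta)$. Within $\{\ones^\top y=0\}$, the point $(\ones/2,0)$ is a hyperbolic saddle with one unstable direction, and that direction has a nonzero $y$-component. Its local stable manifold is therefore a graph over $x$, and a $y(0)$ selected after $x(0),T,\tau$ are drawn can be placed on it.

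We regard $y(0)$ as part of the random initial state. By Fubini's theorem, the probability in (ii) is also zero for almost every prescribed $y(0)$ when only $x(0),T,\tau$ are random. We do not prove this for \emph{each} prescribed value, such as $y(0)=0$; if~\cite{AM} is read in that way, (ii) falls short by a null set of values of $y(0)$. The argument in~\cite{AM} does not address this point. The same issue arises for momentum methods, where it is handled by an arbitrarily small random perturbation of the auxiliary state~\cite{OW,CK}. Here each agent can make that perturbation on its own.
\end{rem}

\section{Conclusion}

Saddle avoidance for both Newton-like networks, and convergence of the distributed one, follow from the countability of the degenerate critical points and the monotonicity of a quadratic form. The centralized network can oscillate, but it converges once its diagonal factor is removed. Two questions remain open: whether the uncorrected centralized flow converges from almost every initial condition, and whether the exceptional set of values of $y(0)$ in Remark~\ref{rem:y} is always empty.

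\section*{Appendix}
\subsection*{Proofs of the Lemmas and Theorems}

\pf{Lemma~\ref{lem:count}}
Let $k\subset\real$ be the countable field generated by the entries of $A$ and $v$, and let $(x,\theta)$ be a degenerate critical pair. By~\eqref{eq:grad}, $-\theta$ is an eigenvalue of $\Lambda(x)A$, so it is algebraic over $k(x)$. Hence so are the numbers $u_i=\ell(x_i)=(v-Ax)_i/\theta$. Renumber the coordinates so that $\bar x=(x_1,\dots,x_r)$ is a maximal subfamily algebraically independent over $k$. Then $\theta$ and all $x_i,u_i$ are algebraic over the countable field $k(\bar x)$. Thus each $\bar x$ arises from only countably many pairs, and it suffices to count the possible $\bar x$ with $r\ge1$.

For $i\le r$, clear denominators in the minimal polynomial of $u_i$ over $k(\bar x)$. This gives $Q_i\in k[X_1,\dots,X_r,U]$ with $Q_i(\bar x,u_i)=0$ and $c_i:=\partial_UQ_i(\bar x,u_i)\neq0$. So $\bar x$ solves
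\begin{equation}\label{eq:sys}
Q_i\big(X,\ell(X_i)\big)=0,\qquad i=1,\dots,r.
\end{equation}
There are countably many such systems, and each has countably many isolated solutions. It is therefore enough to show that the Jacobian of~\eqref{eq:sys} at $\bar x$ is nonsingular.

The field $k(\bar x)$ is a field of rational functions in $r$ variables. Extend its formal partial derivatives $\partial_j$ to a finite Galois extension $K\subset\mathbb C$ containing $u_1,\dots,u_r$. By uniqueness, the extensions commute with each other and with the Galois group. Applying $\partial_j$ to $Q_i(\bar x,u_i)=0$ shows that the Jacobian has entries $c_iB_{ij}$, where
\[
B_{ij}=\frac{\delta_{ij}}{x_i(1-x_i)}-\partial_ju_i .
\]
In terms of formal differential forms with coefficients in $K$,
\[
\det B\;dx_1\wedge\dots\wedge dx_r=\bigwedge_{i=1}^r\Big(\frac{dx_i}{x_i(1-x_i)}-du_i\Big).
\]
On expanding, every term containing some $du_i$ is exact, because its other factors are closed. So $\det B=0$ would give
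\[
\prod_{i=1}^r\frac1{x_i(1-x_i)}=\sum_{j=1}^r\partial_jg_j\qquad\text{with } g_j\in K.
\]
After averaging over the Galois group, we may take $g_j\in k(\bar x)$. Expand both sides in the field $k((x_1))\cdots((x_r))$ of iterated Laurent series. The coefficient of $(x_1\cdots x_r)^{-1}$ is $1$ on the left. It is $0$ on the right, since a derivative in $x_j$ has no term of degree $-1$ in $x_j$. Hence $\det B\ne0$.

The consequences follow because nondegenerate critical points are isolated. \QED

\pf{Lemma~\ref{lem:null}}
For two trajectories $w,w'$, the difference $\delta=w-w'$ satisfies
\[
\dot\delta=-M(w)\big(\nabla F(w)-\nabla F(w')\big)-\big(M(w)-M(w')\big)\nabla F(w')=-J\delta+o(\|\delta\|)
\]
as $w,w'\to\hat w$. Hence $\delta^\top S\delta$ is nonincreasing while both trajectories lie in a small closed ball about $\hat w$. Let $C$ be the Borel set of points whose trajectories stay in this ball and converge to $\hat w$. For two points of $C$ we have $\delta^\top S\delta\to0$, so $\delta(0)^\top S\delta(0)\ge0$.

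Choose $e$ with $e^\top Se<0$. Each line parallel to $e$ meets $C$ at most once, so $C$ is null by Fubini's theorem. Finally, $\W^s(\hat w)$ is the union of the images of $C$ under the flow maps at times $0,-1,-2,\dots$. These maps are locally Lipschitz on their domains, so they preserve null sets. \QED

\pf{Lemma~\ref{lem:desc}}
We have $\dot F=-\nabla F^\top M\nabla F$. By LaSalle's principle, each limit set is a nonempty connected subset of the countable critical set, and so it is a point. At a nondegenerate critical point that is not a strict local minimizer, $S=\nabla^2F$ has a negative eigenvalue and $SJ=SMS\succ0$. Apply Lemma~\ref{lem:null} to each of these countably many points. \QED

\pf{Theorem~\ref{thm:c}}
Put $z=\nabla E(x)$ and $N=I-H|H|_m^{-1}$. The spectrum of $H$ is bounded below on the cube, and $1-\lambda/|\lambda|_m$ vanishes for $\lambda\ge m$. Hence $N$ and $HN$ are bounded, and so is $B=\Lambda^{-1}N=(H-A)N/\theta$. The vector $\Lambda z$ is also bounded, by~\eqref{eq:grad}. Since
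\[
T\dot z=TH\dot x=-(I-N)\Lambda z=-\Lambda\,(z-B\Lambda z),
\]
each $|z_i|$ decreases whenever it exceeds a fixed constant. Thus $z$, and with it $\ell(x)$, is bounded along each forward trajectory. This proves the first statement and shows that any limit is a critical point in $(0,1)^n$.

Let $\theta$ lie outside the countable set of Lemma~\ref{lem:count}. At a critical point that is not a strict local minimizer, the symmetric matrix $S=H|H|_m$ has a negative eigenvalue, and $SJ=H\Lambda H/T\succ0$. Apply Lemma~\ref{lem:null} to each of these countably many points. Under Assumption~\ref{ass:rand}, $T/\tau$ avoids the countable set almost surely, and the last statement follows by conditioning on $(T,\tau)$. \QED

\pf{Corollary~\ref{cor:fix}}
In the notation above, $N=N^\top=B^\top\Lambda$, so now $\dot z=-z+B^\top\Lambda z$. Again $z$ is bounded, and Lemmas~\ref{lem:count} and~\ref{lem:desc} apply. \QED

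\pf{Theorem~\ref{thm:d}}
The flow conserves $\ones^\top y$, and translating $y$ along $\ones$ changes neither the energy nor the vector field. We may therefore restrict $y$ to $\Y=\ones^\perp$, on which $L$ is invertible. There,~\eqref{eq:d} has the form~\eqref{eq:gen} with $F=\widetilde E$ and $M$ symmetric positive definite.

Since $\widetilde E$ is nonincreasing along a trajectory, $\sigma$ is bounded, and hence so is $y$. The sign of $\dot x_i$ is opposite to that of $f_i'(x_i)+\gamma p_i\sigma_i+\theta\ell(x_i)$, whose first two terms are bounded. So $x_i$ stays away from $0$ and $1$, and the trajectory stays in a compact subset of $(0,1)^n\times\Y$.

Let $\sigma_\perp$ be the orthogonal projection of $\sigma$ onto $\Y$. The map $(x,y)\mapsto(x,\sigma_\perp)$ is an affine change of coordinates on $(0,1)^n\times\Y$. As $\ones^\top\sigma=p^\top x-P_r$,
\[
\widetilde E=E_{\gamma/n}(x)+\frac\gamma2\|\sigma_\perp\|^2,
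\]
where $E_{\gamma/n}$ is $E$ with $\gamma$ replaced by $\gamma/n$. Thus the critical points of $\widetilde E$ on $(0,1)^n\times\Y$ correspond bijectively to those of $E_{\gamma/n}$, and nondegeneracy is preserved. Lemmas~\ref{lem:count} and~\ref{lem:desc} now give (i) and (ii), with the same conditioning on $(T,\tau)$ as before. Statement (iii) holds because $\widetilde E$ is convex in $y$. \QED

\subsection*{The Counterexample}

\pf{Proposition~\ref{prop:cex}}
We construct a robust oscillation in a three-dimensional model and then realize the model as a limit of~\eqref{eq:c}. Take $m=1/2$. We choose small positive parameters $\eta,\kappa,\varepsilon,\theta,\delta$ and then large parameters $\omega,N$, in this order.

\smallskip\noindent\emph{Step 1: the model.} Let
\[
K=\begin{pmatrix}1&2\\2&1\end{pmatrix},\qquad
|K|_m=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad
c=\eta\begin{pmatrix}1\\5\end{pmatrix},\qquad D=\diag(1,\kappa).
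\]
Then $K^{-1}c=\eta(3,-1)^\top$, $|K|_m^{-1}c=\eta(-1,3)^\top$, and $K|K|_m^{-1}$ swaps the two coordinates. For a scalar $x\in(0,1)$ and $\xi\in\real^2$, define
\[
\zeta=K\xi+(x-\tfrac12)c,\qquad
F(x,\xi)=-6(x-\tfrac12)^2+\tfrac12\zeta^\top K^{-1}\zeta+\theta s(x).
\]
With $q=q(\zeta)=c^\top K^{-1}\zeta/6$, we have
\[
\partial_xF=6(1-2x+q)+\theta\ell(x),\qquad \nabla_\xi F=\zeta,\qquad
\nabla^2F=\begin{pmatrix}h&c^\top\\c&K\end{pmatrix},
\]
where $h=h(x)=h_0+\theta\ell'(x)$ and $h_0=-12-2\eta^2$. The model is
\begin{equation}\label{eq:model}
P\begin{pmatrix}\dot x\\ \dot\xi\end{pmatrix}
=-\begin{pmatrix}\omega\,x(1-x)\,\partial_xF\\ D\zeta\end{pmatrix},
\qquad P=|\nabla^2F|_m=\begin{pmatrix}\pi&\rho^\top\\ \rho&R\end{pmatrix}.
\end{equation}
It is symmetric under $(x,\zeta)\mapsto(1-x,-\zeta)$, and $P$ depends on the state only through $h$. The last two rows of~\eqref{eq:model} give
\begin{equation}\label{eq:zeta}
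\dot\zeta=j(h)\,\dot x-KR^{-1}D\zeta,\qquad j(h)=c-KR^{-1}\rho .
\end{equation}

Comparing with $c=0$ in~\eqref{eq:lip} gives $\pi=|h|_m+O(\eta)$, $\rho=O(\eta)$ and $R=|K|_m+O(\eta)$, uniformly in $h\in\real$. In particular, $j$ is bounded, and $-c^\top R^{-1}e_1=\eta+O(\eta^2)$ uniformly in $h$, where $e_1=(1,0)^\top$. Since $P$ commutes with $\nabla^2F$, we have $(K-hI)\rho=(R-\pi I)c$. At $h=h_0$ this yields
\[
\rho=\tfrac\eta5(1,-19)^\top+O(\eta^2),\qquad j_0:=j(h_0)=\tfrac{24}5\eta\,(1,1)^\top+O(\eta^2).
\]
Fix $\eta<1$ so small that
\begin{equation}\label{eq:signs}
e_1^\top j_0>0,\qquad 0<q_0:=q(j_0)<1,\qquad -c^\top R^{-1}e_1\ge\eta/2\quad\text{for all }h.
\end{equation}

We also need that $R\to|K|_m$ as $h\to\infty$. Indeed, one eigenvalue of $\nabla^2F$ tends to $+\infty$ and contributes nothing to $P-\nabla^2F$, while the other two eigenpairs converge to those of $K$.

\smallskip\noindent\emph{Step 2: an ideal relay.} Consider the following idealization of~\eqref{eq:zeta}. Between jumps, $x\in\{0,1\}$ is constant and
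\begin{equation}\label{eq:relay}
\dot\zeta=-K|K|_m^{-1}D\zeta=-(\kappa\zeta_2,\zeta_1)^\top .
\end{equation}
When $x=1$ and $q$ reaches $1$, the state jumps to $(0,\zeta-j_0)$. For $\kappa<1/9$, use the coordinates $q=\frac\eta6(3\zeta_1-\zeta_2)$ and $r=\frac\eta6(\zeta_1-3\kappa\zeta_2)$. Then~\eqref{eq:relay} reads $\dot q=r$, $\dot r=\kappa q$, and it conserves $r^2-\kappa q^2$. The number $r_0=r(j_0)$ has a positive limit as $\kappa\to0$.

Let $\sqrt\kappa<r<r_0-\sqrt\kappa$. An orbit arriving at $(q,r)=(1,r)$ jumps to $(1-q_0,r-r_0)$, and then flows with $q$ strictly decreasing to $(-1,-\Psi(r))$, where
\[
\Psi(r)=\sqrt{(r_0-r)^2+\kappa q_0(2-q_0)} .
\]
We have $|\Psi'|<1$, and $\Psi$ fixes $r_*=r_0/2+\kappa q_0(2-q_0)/(2r_0)$. Let $\zeta_*$ have coordinates $(1,r_*)$. As $\kappa\to0$, $D\zeta_*\to\frac12(e_1^\top j_0)e_1$. By~\eqref{eq:signs}, we can fix a small $\kappa$, an open set $U\ni\zeta_*$, and $\mu>0$ such that $\sqrt\kappa<r_*<r_0-\sqrt\kappa$ and
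\begin{equation}\label{eq:cross}
-c^\top R^{-1}D\zeta\ge6\mu\qquad\text{for all }h\text{ and all }\zeta\in U .
\end{equation}
Choose a closed interval $\mathcal I\subset(\sqrt\kappa,r_0-\sqrt\kappa)$ centered at $r_*$ with $\{1\}\times\mathcal I\subset U$. Then $\Psi$ maps $\mathcal I$ into its interior. Define the compact set
\[
\Z=\big\{\zeta:\ |q|\le\tfrac12,\ r>0,\ \sqrt{r^2+\kappa(1-q^2)}\in\mathcal I\big\}.
\]
Every relay orbit starting with $x=1$ and $\zeta\in\Z$ jumps at a point of $\{1\}\times\mathcal I$ and then reaches $q=0$. It does so in uniformly bounded time, and in a fixed compact subset of the interior of $-\Z$.

\smallskip\noindent\emph{Step 3: the model follows the relay.} Put
\[
\C=[1-\theta^2,1-\delta]\times\Z,\qquad \C'=[\delta,\theta^2]\times(-\Z)
\]
in the coordinates $(x,\zeta)$. We claim that every trajectory of~\eqref{eq:model} from $\C$ enters the interior of $\C'$. We work on a fixed time interval that exceeds all the relay travel times by one. Below, $o(1)$ refers to $\theta\to0$ and is uniform in $\delta$, $\omega$ and the initial point.

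Define $\hat\zeta=\zeta+\int_x^1j(h(\nu))\,d\nu$ and $\hat q=q(\hat\zeta)$. By~\eqref{eq:zeta} and dominated convergence,
\begin{equation}\label{eq:slow}
\frac{d\hat\zeta}{dt}=-KR^{-1}D\zeta,\qquad \hat\zeta=\zeta+(1-x)j_0+o(1).
\end{equation}
Gr\"onwall's inequality bounds $\zeta$, $\hat\zeta$ and $d\hat\zeta/dt$ independently of $\varepsilon,\theta,\delta,\omega$. Moreover,
\begin{equation}\label{eq:force}
\tfrac16\partial_xF=\hat q-1+(2-q_0)(1-x)+\tfrac\theta6\ell(x)+o(1),
\end{equation}
and $\theta\ell(x)$ is $o(1)$ on $[\theta^2,1-\theta^2]$ and positive to the right of this interval.

Choose $\delta<\theta^2$ so that $\partial_xF\ge1$ at $x=1-\delta$ and $\partial_xF\le-1$ at $x=\delta$, for all $\zeta$ within the above bound. By~\eqref{eq:model},
\[
\dot x=-\omega\,(P^{-1})_{11}\,x(1-x)\,\partial_xF+O(1),
\]
and $(P^{-1})_{11}x(1-x)$ has a positive minimum on $[\delta,1-\delta]$. Hence, wherever $|\partial_xF|\ge\varepsilon$, the variable $x$ moves in the direction of $-\partial_xF$, at a speed that we can make as large as we wish by increasing $\omega$. In particular, $x\in(\delta,1-\delta)$ at positive times. The trajectory now passes through four stages.

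\begin{enumerate}
\item[(a)] While $\hat q\le1-2\varepsilon$, equation~\eqref{eq:force} gives $\partial_xF\le-\varepsilon$ at $x=1-\theta^2$. So $x\ge1-\theta^2$, whence $h\ge h_0+1/\theta$ and $R=|K|_m+o(1)$. By~\eqref{eq:slow}, $\hat\zeta$ follows~\eqref{eq:relay} up to $o(1)$. Thus $\hat q$ reaches $1-2\varepsilon$, and at that time $\hat\zeta$ is within $O(\varepsilon)$ of the point where the relay jumps.

\item[(b)] For a further time independent of $\varepsilon$, we have $\zeta\in U$ as long as $x\ge1-5\varepsilon$, and then $d\hat q/dt\ge\mu$ by~\eqref{eq:cross}. Once $\hat q\ge1+2\varepsilon$, equation~\eqref{eq:force} gives $\partial_xF\ge\varepsilon$ for all $x\ge\theta^2$. Therefore $x$ reaches $1-5\varepsilon$ within time $O(\varepsilon)$, and $\hat q\ge1-2\varepsilon$ when it first does so.

\item[(c)] For $\theta^2\le x\le1-5\varepsilon$ and $\hat q\ge1-3\varepsilon$, equation~\eqref{eq:force} again gives $\partial_xF\ge\varepsilon$. So, for large $\omega$, $x$ falls to $\theta^2$ before $\hat\zeta$ or $\hat q$ has changed by $\varepsilon$. By~\eqref{eq:slow}, $\zeta$ is then within $O(\varepsilon)$ of the relay state just after its jump.

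\item[(d)] While $q\ge-1/2$, we have $\partial_xF=6(1+q)+o(1)\ge1$ at $x=\theta^2$. So $x$ stays below $\theta^2$, and as in (a), $\hat\zeta-j_0=\zeta+o(1)$ follows~\eqref{eq:relay} up to $o(1)$.
\end{enumerate}

For small $\varepsilon$, Step~2 now proves the claim. By symmetry, every trajectory from $\C'$ enters the interior of $\C$. By compactness and continuous dependence, both properties persist for every locally Lipschitz vector field that is uniformly close enough to the model on a suitable compact set. The trajectories of such a field from $\C$ alternate forever between the disjoint compact sets $\C$ and $\C'$, so they have no limit. We may assume that $\theta<1/4$ and $\theta\omega>20$.

\smallskip\noindent\emph{Step 4: realization.} Take $n=2N+1$, $T=1$, $\tau=1/\theta$, $\gamma=2/5$ and $P_r=0$. There is one agent of type $0$, and there are $N$ identical agents of each of the types $1$ and $2$:
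\[
\begin{array}{c|ccc}
\text{type}&0&1&2\\ \hline
\text{state}&x&\bar x_1+\xi_1/\sqrt N&\bar x_2+\xi_2/\sqrt N\\
p_i&5\eta/2&1/\sqrt N&5/\sqrt N\\
a_i&-12-\frac92\eta^2&\frac35-\theta\omega&-9-\theta\omega/\kappa
\end{array}
\]
Here $\bar x_1,\bar x_2\in(0,1)$ satisfy $\bar x_1(1-\bar x_1)=1/\omega$ and $\bar x_2(1-\bar x_2)=\kappa/\omega$. Since $\gamma\|p\|^2=\frac{52}5+\frac52\eta^2$, every $a_i$ is less than $-\gamma\|p\|^2-4\theta$. In particular $a_i\neq0$, so we can choose the $b_i$, equal within each type, to make $\nabla E$ vanish at $(x,\xi)=(\frac12,0)$.

Let $V$ be the subspace of vectors that are constant on each type. The variables $(x,\xi)$ are orthonormal affine coordinates on $V$. At points of $V$ in the cube, $\nabla E$ lies in $V$, and $\Lambda$, $H$ and hence $|H|_m$ preserve $V$. So $V$ is invariant under~\eqref{eq:c}, and the restriction of $|H|_m$ to $V$ is $|\nabla^2(E|_V)|_m$.

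By the choice of data, the gradient and Hessian of $E|_V-F$ vanish at $(\frac12,0)$, and its third derivatives are $O(N^{-1/2})$ on compact sets. Also, $\omega\Lambda|_V\to\diag(\omega x(1-x),1,\kappa)$ as $N\to\infty$. Hence $\omega$ times the vector field~\eqref{eq:c} on $V$ converges to that of~\eqref{eq:model}, uniformly on compact sets. By Step~3, for a large fixed $N$ and all $(T,\tau)$ near $(1,1/\theta)$, the flow~\eqref{eq:c} has trajectories with no limit. \QED

\begin{thebibliography}{99}\small

\bibitem{AM} T.~Anderson and S.~Mart\'inez. Distributed resource allocation with binary decisions via Newton-like neural network dynamics. arXiv:1911.02111, 2019.

\bibitem{Ax} J.~Ax. On Schanuel's conjectures. \emph{Ann. of Math.}, 93:252--268, 1971.

\bibitem{CK} J.~Chae and D.~Kim. Understanding Schedule-Free methods in nonconvex optimization: rate guarantees and escaping saddles. arXiv:2607.09167, 2026.

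\bibitem{CG} M.~A. Cohen and S.~Grossberg. Absolute stability of global pattern formation and parallel memory storage by competitive neural networks. \emph{IEEE Trans. Syst. Man Cybern.}, 13(5):815--826, 1983.

\bibitem{FT} M.~Forti and A.~Tesi. Absolute stability of analytic neural networks: an approach based on finite trajectory length. \emph{IEEE Trans. Circuits Syst. I}, 51(12), 2004.

\bibitem{HT} J.~J. Hopfield and D.~W. Tank. ``Neural'' computation of decisions in optimization problems. \emph{Biol. Cybern.}, 52:141--152, 1985.

\bibitem{Kh} H.~K. Khalil. \emph{Nonlinear Systems}. Prentice Hall, 3rd edition, 2002.

\bibitem{Ki} J.~Kirby. Exponential algebraicity in exponential fields. \emph{Bull. London Math. Soc.}, 42:879--890, 2010.

\bibitem{Lang} S.~Lang. \emph{Algebra}. Springer, revised 3rd edition, 2002.

\bibitem{Lee} J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 176:311--337, 2019.

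\bibitem{MR} E.~F. Mishchenko and N.~Kh. Rozov. \emph{Differential Equations with Small Parameters and Relaxation Oscillations}. Plenum, 1980.

\bibitem{MB} A.-A. Mu\c{s}at and N.~Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.

\bibitem{OW} M.~O'Neill and S.~J. Wright. Behavior of accelerated gradient methods near critical points of nonconvex functions. \emph{Math. Program.}, 176:403--427, 2019.

\bibitem{PMR} S.~Paternain, A.~Mokhtari, and A.~Ribeiro. A Newton-based method for nonconvex optimization with fast evasion of saddle points. \emph{SIAM J. Optim.}, 29(1):343--368, 2019.

\bibitem{V} M.~Vidyasagar. Minimum-seeking properties of analog neural networks with multilinear objective functions. \emph{IEEE Trans. Automat. Control}, 40(8):1359--1375, 1995.

\bibitem{Z} P.~Zgliczy\'nski. Covering relations, cone conditions and the stable manifold theorem. \emph{J. Differential Equations}, 246:1774--1819, 2009.

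\end{thebibliography}

\end{document}
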